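\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathit{Regret}}
\newcommand{\static}{\mathit{static}}

\title{A Short Analysis of Thompson Sampling\\ for Adversarial Bit Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewi, Kaplan and Mansour determined the bit sequences on which Thompson
sampling has the largest regret, when the two kinds of error cost $q$ and
$1-q$, and proved that this regret is $O(\sqrt{q(1-q)T})$. For $q=\frac12$ they
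also determined the sequences of smallest regret. We derive these results from
one identity. Up to a term that ignores the order of the bits, the regret is
$q(1-q)$ times the expected number of meetings between the sequence and a random
walk. The extremal sequences are then found term by term, and the
Cauchy--Schwarz inequality gives the bounds $\sqrt{q(1-q)T}$ and $\sqrt{L}+1$,
where $L$ is the loss of the best constant prediction.

The identity also shows, for every $0<q<1$, that a sequence of smallest regret
has at most two runs.
\end{abstract}

\section{Introduction}

In bit prediction a learner guesses the bits of an arbitrary sequence one at a
time, and its regret is its expected loss minus that of the better constant
guess. The problem goes back to Cover \cite{Cover} (see also \cite{CL}).
Thompson sampling \cite{Thompson} treats the bits as tosses of a coin with a
uniformly distributed bias. In each round it draws a bias from the posterior and
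makes the guess that is best for that bias.

Lewi, Kaplan and Mansour \cite{LKM} showed that this Bayesian rule does well
even when an adversary chooses the bits. Let a false positive cost $q$ and a
false negative cost $1-q$, and consider the sequences of length $T$ with $k$
zeros. Their main result is that the regret is maximized exactly by an explicit
family of \emph{worst-case sequences}, and that the maximum is
$O\bigl(1+\sqrt{\min\{qk,(1-q)(T-k)\}}\bigr)$, and hence
$O\bigl(1+\sqrt{q(1-q)T}\bigr)$. For $q=\frac12$ and $k\le\frac T2$ the family is
$\{01,10\}^k1^{T-2k}$, its regret is $\Theta(\sqrt k)$, and the regret is
minimized by $1^{T-k}0^k$. For every $q$ and $k$ some sequence has regret at
most $1$.

Their proof has two stages. The first computes the effect of swapping two
adjacent bits and finds the extremal sequences by exchange arguments. The second
splits the rounds of a worst-case sequence into three sets and estimates the
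loss on each. It uses Stirling's formula, the location of the Binomial median,
Chernoff and Hoeffding bounds, and Gaussian integrals.

We prove all of these statements, with explicit constants, from an exact formula.
Let $O_t$ be the number of ones among the first $t$ bits, and let $S_t$ be the
number of ones in $t$ independent tosses of a coin of bias $q$. Then
\[
\Reg \;=\; q(1-q)\sum_{t=0}^{T-1}\Pr(S_t=O_t)\;-\;J,
\]
where $J\ge0$ does not depend on the order of the bits. A worst-case sequence
keeps $O_t$ as close to the mode of $S_t$ as its supply of zeros and ones
permits, so it maximizes every term of the sum at once. Each term is a
covariance, and is therefore bounded by the Cauchy--Schwarz inequality. None of
the four tools listed above is needed, and the upper bounds do not depend on
knowing the worst-case sequences.

The formula also applies to the best-case sequences for a general $q$, whose
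characterization was left open in \cite{LKM}. We show that the only candidates
are $1^{T-k}0^k$ and $0^k1^{T-k}$. This addition comes last, and nothing else
relies on it.

\subsection{Other related work}

The closest later work concerns forecasting under all proper losses at once.
Dewasurendra \cite{Dew} gave a short proof that sampling from a Dirichlet
distribution has regret $O(\sqrt T)$ for every bounded proper loss on a fixed
alphabet. Frongillo, Luo, Mehta and Schneider \cite[Proposition~1.10]{FLMS}
obtained the same rate for the uniform prior, which covers the algorithm studied
here. These bounds, as stated, do not give the dependence on $q$ and $k$ or the
extremal sequences. Both proofs compare the algorithm with one that sees the
next bit, using an identity that \cite{Dew} proves by integration by parts on the
simplex. Our upper bound has the same outline as that of \cite{Dew}: a
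telescoping sum, Jensen's inequality and Cauchy--Schwarz. The difference is in
what telescopes. Their remainder in a round depends on the bit revealed in that
round. Ours comes from an identity between integers and is the same for both
bits, which is why it yields the extremal sequences as well.

Random walks are a familiar tool in prediction with two experts. The minimax
regret can be expressed through the visits of a walk to the origin (see
\cite{GHP}), and the regret is written as a discrete stochastic integral in
\cite{HLPR}. Devroye, Lugosi and Neu \cite{DLN} perturb the leader by random
walks and control the regret by counting changes of leader. Gopalan
\cite{Gopalan} viewed Gaussian Thompson sampling as following a perturbed leader.

Our ingredients are classical. Fact~\ref{fact:beta} is standard in the analysis
of Thompson sampling \cite{AG,LKM}. The equality in Fact~\ref{fact:cov}
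underlies de Moivre's formula for the mean deviation of the Binomial
distribution (see \cite{DZ}), and the inequality is the usual bound on the
influences of a monotone symmetric Boolean function (see \cite{OD}).
Equation~\eqref{eq:tanaka} is a discrete form of Tanaka's formula.

\section{Model}\label{sec:model}

We use the generalized bit prediction model of \cite{LKM}. Fix a trade-off
parameter $q\in[0,1]$, put $p=1-q$, and fix a sequence
$\Gamma=(\gamma_1,\dots,\gamma_T)$ with $k$ zeros and $n=T-k$ ones. In round $t$
the learner guesses a bit $\hat\gamma_t$ and then sees $\gamma_t$. A wrong guess
of $1$ costs $q$, a wrong guess of $0$ costs $p$, and a correct guess is free.
Equivalently,
\begin{equation}\label{eq:loss}
\ell^q(\hat\gamma,\gamma)=q(1-\gamma)+(\gamma-q)\,\I\{\hat\gamma=0\}.
\end{equation}
The better constant guess loses $\static^q(\Gamma)=\min\{qk,pn\}$, and
\[
\Reg^q(\Gamma)=\sum_{t=1}^T\E\bigl[\ell^q(\hat\gamma_t,\gamma_t)\bigr]-\static^q(\Gamma).
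\]
For $q=\frac12$ the loss is half the number of errors.

\subsection{Distributions}

Let $0<q<1$, and let $\xi_1,\xi_2,\dots$ be independent bits with
$\Pr(\xi_i=1)=q$. Write
\[
S_t=\xi_1+\dots+\xi_t,\qquad b_t(j)=\Pr(S_t=j)=\binom tj q^jp^{t-j}.
\]
We denote the Beta distribution by $\beta(\cdot,\cdot)$.

\begin{fact}\label{fact:beta}
If $0\le j\le t$ and $x\sim\beta(j+1,t-j+1)$, then $\Pr(x\le q)=\Pr(S_{t+1}>j)$.
\end{fact}

\begin{proof}
The variable $x$ is distributed as the $(j+1)$-st smallest of $t+1$ independent
uniform points of $[0,1]$. That point lies in $[0,q]$ exactly when more than $j$
of the points do.
\end{proof}

\begin{fact}\label{fact:bin}
(a) For $1\le j\le t$, the difference $b_t(j)-b_t(j-1)$ has the sign of
$q(t+1)-j$. (b) For $j\ge0$ we have $\sum_{t\ge j}b_t(j)\le 1/q$.
\end{fact}

\begin{proof}
Part (a) follows from $b_t(j)/b_t(j-1)=q(t+1-j)/(pj)$. For (b), the events
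$\{S_t=j,\ \xi_{t+1}=1\}$ are disjoint and have probabilities $q\,b_t(j)$.
\end{proof}

\begin{fact}\label{fact:cov}
For $0\le j\le t$ and $1\le i\le t+1$,
\[
\E\bigl[(\xi_i-q)\,\I\{S_{t+1}>j\}\bigr]\;=\;pq\,b_t(j)\;\le\;\frac12\sqrt{\frac{pq}{t+1}}.
\]
\end{fact}

\begin{proof}
Condition on the $t$ summands of $S_{t+1}$ other than $\xi_i$. With probability
$b_t(j)$ they add up to $j$. The indicator then equals $\xi_i$, and the
conditional expectation is $pq$. Otherwise the indicator does not depend on
$\xi_i$, and the conditional expectation is $0$. This proves the equality.
Summing it over $i$ and applying Cauchy--Schwarz gives
\[
(t+1)\,pq\,b_t(j)=\Cov\bigl(S_{t+1},\I\{S_{t+1}>j\}\bigr)\le\tfrac12\sqrt{(t+1)pq},
\]
since an indicator has variance at most $\frac14$.
\end{proof}

\subsection{Notations}

We write $O_t(\Gamma)$ and $Z_t(\Gamma)$, or just $O_t$ and $Z_t$, for the
numbers of ones and zeros among $\gamma_1,\dots,\gamma_t$. A \emph{run} is a
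maximal block of equal consecutive bits, and $u^+=\max\{u,0\}$. Sequences are
always compared with other sequences that have the same $T$ and $k$.

\section{Thompson sampling for bit prediction}\label{sec:ts}

In round $t+1$ the algorithm $TS(q)$ draws $x_{t+1}\sim\beta(O_t+1,Z_t+1)$ and
guesses $\hat\gamma_{t+1}=\I\{x_{t+1}>q\}$. From here on $\Reg^q$ is the regret of
this algorithm. If $q\in\{0,1\}$, it almost surely makes the guess that cannot
cost anything, and every sequence has regret $0$. We therefore assume $0<q<1$.
By Fact~\ref{fact:beta},
\begin{equation}\label{eq:ts}
\Pr(\hat\gamma_{t+1}=0)=\Pr(S_{t+1}>O_t).
\end{equation}

Flipping all the bits and exchanging $p$ with $q$ preserves the regret (replace
each $x_t$ by $1-x_t$). It also preserves each of the numbers
$b_t(O_t)=\binom t{O_t}q^{O_t}p^{Z_t}$. We refer to this as \emph{symmetry}.

Section~\ref{sec:meeting} proves the formula for the regret and bounds its main
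term. Section~\ref{sec:half} applies it to $q=\frac12$, and
Section~\ref{sec:general} to a general $q$.

\section{Meeting Lemma}\label{sec:meeting}

Say that the walk $S$ \emph{meets} $\Gamma$ at time $t$ if $S_t=O_t$. The
expected number of meetings before time $T$ is
\[
M(\Gamma)=\sum_{t=0}^{T-1}b_t(O_t).
\]

\begin{lemma}[Meeting Lemma]\label{lem:meet}
For every sequence $\Gamma$ of length $T$ with $n$ ones,
\[
\Reg^q(\Gamma)=pq\,M(\Gamma)-J,\qquad\text{where}\quad
J=\E\bigl[(S_T-n)^+\bigr]-(qT-n)^+\ge0.
\]
\end{lemma}

\begin{proof}
Let $I_t=\I\{S_{t+1}>O_t\}$. An integer $u$ and a bit $c$ satisfy
$(u-c)^+=u^+-c\,\I\{u>0\}$. Take $u=S_{t+1}-O_t$, once with $c=\gamma_{t+1}$ and
once with $c=\xi_{t+1}$, and subtract:
\begin{equation}\label{eq:tanaka}
(S_{t+1}-O_{t+1})^+-(S_t-O_t)^+=(\xi_{t+1}-\gamma_{t+1})\,I_t.
\end{equation}
By \eqref{eq:loss} and \eqref{eq:ts}, the expected loss in round $t+1$ is
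\[
q(1-\gamma_{t+1})+\E\bigl[(\xi_{t+1}-q)I_t\bigr]-\E\bigl[(\xi_{t+1}-\gamma_{t+1})I_t\bigr].
\]
The middle term is $pq\,b_t(O_t)$ by Fact~\ref{fact:cov}, and the last term
telescopes by \eqref{eq:tanaka}. So the total expected loss is
$qk+pq\,M(\Gamma)-\E[(S_T-n)^+]$. Now subtract
$\static^q(\Gamma)=qk-(qk-pn)^+=qk-(qT-n)^+$. Finally, $J\ge0$ by Jensen's
inequality, as $\E[S_T]=qT$.
\end{proof}

Since $J$ does not depend on the order of the bits, sequences are ranked by
regret exactly as they are ranked by $M$. Since $J\ge0$, the following bounds
also hold for the regret.

\begin{lemma}\label{lem:bound}
Every sequence satisfies
$pq\,M(\Gamma)\le\min\bigl\{\sqrt{pqT},\ \sqrt{pn}+p,\ \sqrt{qk}+q\bigr\}$.
The sequences $1^n0^k$ and $0^k1^n$ satisfy $pq\,M(\Gamma)\le1$.
\end{lemma}

\begin{proof}
For any integer $m\ge0$, Fact~\ref{fact:cov} shows that the times $t<m$
contribute to $pq\,M(\Gamma)$ at most
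\[
\frac{\sqrt{pq}}2\sum_{s=1}^m\frac1{\sqrt s}\le\sqrt{pqm}.
\]
The choice $m=T$ gives the first bound. For the second choose
$m=\lfloor n/q\rfloor$, so that $\sqrt{pqm}\le\sqrt{pn}$. At a time $t\ge m$ we
have $O_t\le n<q(t+1)$, and so $b_t(O_t)\le b_t(n)$ by Fact~\ref{fact:bin}(a). By
Fact~\ref{fact:bin}(b) these times contribute at most $p$ in total. The third
bound follows by symmetry.

Fact~\ref{fact:bin}(b) also gives
$M(1^n0^k)\le\sum_{t<n}q^t+\sum_{t\ge n}b_t(n)\le\frac1p+\frac1q=\frac1{pq}$, and
$0^k1^n$ is symmetric.
\end{proof}

\section{Regret characterization for \texorpdfstring{$q=\frac12$}{q=1/2}}\label{sec:half}

By symmetry we may assume $k\le\frac T2$. Let $D_t=|O_t-Z_t|$, and note that
$D_T=T-2k$ for every sequence. For a fixed $t$, the term
$b_t(O_t)=2^{-t}\binom t{O_t}$ is a strictly decreasing function of $D_t$. By the
Meeting Lemma, if some sequences minimize all the $D_t$ simultaneously, then
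they are exactly the sequences of largest regret. Likewise, if some maximize all
the $D_t$, then they are exactly the sequences of smallest regret.

\subsection{Worst-case regret}

\begin{theorem}\label{thm:worst-half}
A sequence has the largest regret if and only if it belongs to
$\{01,10\}^k1^{T-2k}$.
\end{theorem}

\begin{proof}
Every sequence has $D_t\ge (t\bmod 2)$ for $t\le2k$, and $D_t\ge t-2k$ for
$t>2k$. The sequences in $\{01,10\}^k1^{T-2k}$ attain all these bounds.
Conversely, if $D_2=D_4=\dots=D_{2k}=0$, then each of the first $k$ pairs is $01$
or $10$, and these pairs contain all the zeros.
\end{proof}

\begin{theorem}\label{thm:theta}
Every $\Gamma\in\{01,10\}^k1^{T-2k}$ satisfies
$\frac18\sqrt k\le\Reg^{1/2}(\Gamma)\le\sqrt{k/2}+\frac12$.
\end{theorem}

\begin{proof}
The upper bound is given by Lemmas~\ref{lem:meet} and~\ref{lem:bound}. For the
lower bound we may take $\Gamma=(01)^k1^{T-2k}$, by Theorem~\ref{thm:worst-half}.
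For $1\le i\le k$, Equation~\eqref{eq:ts} shows that the error probability is
$\Pr(S_{2i-1}<i)=\frac12$ in round $2i-1$, and
$\Pr(S_{2i}\ge i)=\frac12+\frac12b_{2i}(i)$ in round $2i$. Moreover,
\begin{equation}\label{eq:central}
b_{2i}(i)^2=\prod_{j=1}^i\Bigl(1-\frac1{2j}\Bigr)^2
\ge\frac14\prod_{j=2}^i\Bigl(1-\frac1j\Bigr)=\frac1{4i}.
\end{equation}
An error costs $\frac12$ and the benchmark is $\frac k2$, so the regret is at
least $\frac14\sum_{i=1}^kb_{2i}(i)\ge\frac18\sqrt k$.
\end{proof}

In particular, the largest regret over all sequences of length $T$ is
$\Theta(\sqrt T)$.

\subsection{Best-case regret}

\begin{theorem}\label{thm:best-half}
For $k<\frac T2$ the only sequence of smallest regret is $1^{T-k}0^k$. For
$k=\frac T2$ there are exactly two, $1^k0^k$ and $0^k1^k$. In both cases the
smallest regret is at most $1$.
\end{theorem}

\begin{proof}
Since $k\le n$, every sequence has
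$D_t=2\max\{O_t,Z_t\}-t\le2\min\{t,n\}-t$. The sequences listed attain this bound
for all $t$. No other sequence does, because $D_n=n$ forces the first $n$ bits to
be equal. The bound on the regret is given by Lemmas~\ref{lem:meet}
and~\ref{lem:bound}.
\end{proof}

\begin{remark}
The introduction of \cite{LKM} describes the best-case regret as $\Theta(1)$,
while the theorem proved there is the upper bound of $1$. No constant lower bound
holds. On $1^k0^k$, Fact~\ref{fact:cov} and \eqref{eq:central} give
$J=\frac k2b_{2k-1}(k)=\frac k2b_{2k}(k)\ge\frac14\sqrt k$, so the regret is at
most $1-\frac14\sqrt k$.
\end{remark}

\section{Regret characterization for a general \texorpdfstring{$q$}{q}}\label{sec:general}

For a general $q$ the function $b_t$ increases up to $q(t+1)$ and decreases
afterwards. To maximize $M$, a sequence should stay next to this peak until one
of the two symbols is used up. We first recall the definition from \cite{LKM}
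that expresses this, and then compare sequences term by term as before.

\subsection{Worst-case sequences}

Call the bit $\gamma_t$ \emph{allowed} if
\[
\gamma_t=1\ \text{ and }\ \frac{O_{t-1}+1}{Z_{t-1}+1}\le\frac qp,
\qquad\text{or}\qquad
\gamma_t=0\ \text{ and }\ \frac{O_{t-1}+1}{Z_{t-1}+1}\ge\frac qp.
\]
The \emph{head} of $\Gamma$ is its longest prefix of allowed bits, and the
\emph{tail} is the rest. We call $\Gamma$ a \emph{worst-case sequence} if its
tail is constant or empty. For example, when $q=\frac13$ the sequence
$0100010111$ has tail $11$. These notions are preserved by the symmetry of
Section~\ref{sec:ts}.

The numerator and denominator above add up to $t+1$, so a one at time $t$ is
allowed exactly when $O_t\le q(t+1)$. This has two consequences.
\begin{itemize}
\item[(H)] If all the ones up to time $t$ lie in the head, then $O_t\le q(t+1)$.
Indeed, the inequality holds at the last of these ones (or at time $0$ if there
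is none), and only its right side grows afterwards.
\item[(T)] If the tail begins with a run of ones, then $O_t>q(t+1)$ throughout
that run. Indeed, the inequality holds at the first bit of the tail, and each
further one adds $1$ on the left and $q$ on the right.
\end{itemize}
Applying (T) and its symmetric version at time $T$, we see that a nonempty tail
of ones requires $k<pT-q$, and a nonempty tail of zeros requires $k>p(T+1)$. So
the tail of a worst-case sequence consists of ones if $k\le pT-q$, and of zeros
otherwise.

\subsection{Worst-case regret}

\begin{theorem}\label{thm:worst}
Among the sequences of length $T$ with $k$ zeros, every worst-case sequence has
the largest regret. In any other sequence, some swap of two adjacent bits
strictly increases the regret.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a worst-case sequence and let $\Gamma'$ be any sequence, with
counts $O_t$ and $O'_t$. We claim that $b_t(O'_t)\le b_t(O_t)$ for every $t$. This
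is trivial if $O'_t=O_t$, so by symmetry assume $O'_t<O_t$. Then $\Gamma$ has used
fewer zeros than $\Gamma'$, and so it has a zero after time $t$. If that zero is in
the head, so are the first $t$ bits. If it is in the tail, the tail contains no
ones. In both cases (H) gives $O'_t<O_t\le q(t+1)$, and the claim follows from
Fact~\ref{fact:bin}(a). Hence $M(\Gamma')\le M(\Gamma)$.

Now let $\Gamma$ have a nonconstant tail, whose first run ends at time $t<T$. By
symmetry assume that it is a run of ones, so that $O_t>q(t+1)$ by (T). Swapping
$\gamma_t=1$ with $\gamma_{t+1}=0$ lowers $O_t$ by one and leaves the counts at all
other times unchanged. By Fact~\ref{fact:bin}(a) this strictly increases $M$. Both
statements now follow from the Meeting Lemma.
\end{proof}

Lemmas~\ref{lem:meet} and~\ref{lem:bound} give the regret bounds directly.

\begin{theorem}\label{thm:bound}
Every sequence $\Gamma$ of length $T$ with $k$ zeros satisfies
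\[
\Reg^q(\Gamma)\le\sqrt{q(1-q)T}
\qquad\text{and}\qquad
\Reg^q(\Gamma)\le\sqrt{\min\{qk,(1-q)(T-k)\}}+1.
\]
\end{theorem}

\subsection{Best-case regret}

The same two lemmas give the next theorem. In \cite{LKM} it is proved for one of
the two sequences, chosen according to whether $qk\le pn$.

\begin{theorem}\label{thm:best-bound}
For all $n$ and $k$, both $\Reg^q(1^n0^k)\le1$ and $\Reg^q(0^k1^n)\le1$.
\end{theorem}

This completes the proof of the results of \cite{LKM} stated in the
introduction. We end by showing that no other sequence can be a best case.

\begin{theorem}\label{thm:best}
Among the sequences with $n$ ones and $k$ zeros, every sequence of smallest
regret is $1^n0^k$ or $0^k1^n$.
\end{theorem}

\begin{proof}
Let $\Gamma$ have at least three runs. By symmetry, $\Gamma=1^a0^r1\Phi$ with
$a,r\ge1$ and some suffix $\Phi$. Put $\Gamma_i=1^i0^r1^{a+1-i}\Phi$ for
$0\le i\le a+1$, so that $\Gamma=\Gamma_a$. For $i\le a$, the counts $O_t$ of
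$\Gamma_i$ and $\Gamma_{i+1}$ differ only at $t=i+1,\dots,i+r$, where they are $i$
and $i+1$ respectively. Pascal's rule gives
$q\bigl(b_t(i+1)-b_t(i)\bigr)=b_t(i+1)-b_{t+1}(i+1)$. Summing over these times
and using the Meeting Lemma,
\[
\Reg^q(\Gamma_{i+1})-\Reg^q(\Gamma_i)
=p\bigl(b_{i+1}(i+1)-b_{i+r+1}(i+1)\bigr)
=pq^{i+1}\left[1-\binom{i+r+1}{r}p^r\right].
\]
The bracket is strictly decreasing in $i$. If it is negative at $i=a$, then
$\Gamma_{a+1}$ has smaller regret than $\Gamma$. Otherwise it is positive at
$i=a-1$, and $\Gamma_{a-1}$ has smaller regret than $\Gamma$.
\end{proof}

\end{document}
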